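# Amplification of Vanishing Model Mismatches in Large Robust Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Markov games are meant to protect multi-agent systems against small modeling errors. We show that their equilibria can turn an arbitrarily small uncertainty into an effect of order one, and we find the scale at which this begins. Consider $N$ players who observe the population distribution, with uncertainty sets of radius $\rho_N\to0$. If $\rho_N\sqrt N\to0$, the limits of symmetric approximate equilibria are exactly the nominal mean-field equilibria with public randomization. If the sets contain balls of radius much larger than $N^{-1/2}$, the limits are exactly the *Knightian* mean-field equilibria, a class that does not depend on the shape of the sets.

Lasry–Lions monotonicity guarantees convergence below the threshold but not above it. We construct a linear congestion game whose unique stationary mean-field equilibrium distribution has half of the population participating. Under suitable Lipschitz uncertainty sets of arbitrarily small radius $\rho$, participation collapses in **every** symmetric robust equilibrium once $N\ge C/\rho^2$. Under ordinary balls of constant radius, it collapses in an exact stationary equilibrium. In contrast, games with strategic complementarities and a unique equilibrium are stable at every scale.

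## 1 Introduction

Multi-agent policies are usually trained in one model and deployed in another. Robust Markov games (Kardeş et al., 2011) address this gap by letting each player maximize her worst-case payoff over a set of transition kernels. When there are many players, one would like to replace such a game by a mean-field game (MFG) (Huang et al., 2006; Lasry and Lions, 2007).

Wang (2026) develops this reduction for stationary discounted games. That paper proves that a robust mean-field equilibrium exists, and that its policy is approximately Nash under an assumption on the worst-case laws of the $N$-player game. It also shows why an assumption is needed: a player's adversary can use the other $N-1$ players to move the population.

That counterexample gives nature complete control of the transitions. With small uncertainty sets, nature can move the population only slightly. One then expects robust equilibria to stay near the nominal mean-field equilibrium, at least when the latter is unique. However, the concern that motivates Wang (2026) is that strategic interaction may amplify small mismatches. This leads to the following question.

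*When the uncertainty is small and the population is large, are the equilibria of a robust Markov game close to those of the nominal mean-field game?*

In general they are not, and the boundary lies at radius $N^{-1/2}$. The empirical distribution fluctuates on this scale. Its fluctuations are almost irrelevant to payoffs, but they form a public signal, and above the threshold nature controls that signal. Different actions are then evaluated against different futures of the population. This removes the common forecast on which monotonicity arguments rely. Our contributions are as follows.

**An exact limit theorem on both sides of the threshold.** Theorem 1 identifies all limits of symmetric approximate equilibria, with no monotonicity assumption and no assumption on worst-case laws. Theorem 2 gives a non-asymptotic convergence bound for monotone games below the threshold.

**Unavoidable amplification in a monotone game.** Theorem 3 is our main result. It concerns a congestion game with eight states, three actions and strictly positive transitions. An uncertainty of any small radius $\rho\ge CN^{-1/2}$ moves every symmetric equilibrium a fixed distance from the mean-field prediction. Solving the robust game to an accuracy that is a small multiple of $\rho$ already forces this outcome.

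**A class without amplification.** Theorem 4 shows that, under strategic complementarities, uniqueness of the nominal equilibrium does imply stability.

## 2 Related Work

**Mean-field games under model mismatches.** Langner et al. (2024) and Wang (2026) prove existence of robust mean-field equilibria and obtain approximate Nash equilibria under assumptions on the finite-player worst case. Liang et al. (2026) allow policies to depend on the population distribution, as we do. For a fixed uncertainty set, they show that continuous mean-field equilibria are approximately Nash and that suitably convergent finite-player equilibria have mean-field limits. Delarue and Lavigne (2026) prove existence, uniqueness and approximation results for an entropy-penalized model. These results concern a fixed level of uncertainty. We study all symmetric equilibria as the uncertainty vanishes, with no regularity imposed on the policies.

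**The convergence problem.** Without uncertainty, closed-loop equilibria of monotone games converge to the MFG (Cardaliaguet et al., 2019; Cecchin and Pelino, 2019). Without monotonicity, their limits are weak equilibria (Lacker, 2020), and weak equilibria are attained by approximate Nash equilibria (Djete, 2023). Höfer et al. (2025) treat discrete time over short horizons. Our results below the threshold are robust, discrete-time counterparts of this theory. Above the threshold, its conclusions fail.

**Signals and ambiguity in games.** We use several established ideas:

- self-generating sets (Abreu et al., 1990) and sunspot equilibria (Cass and Shell, 1983);
- the negligible influence of one player under noise (Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000);
- ambiguous randomization devices (Riedel and Sass, 2014);
- the fact that an ambiguity-averse agent may refuse both sides of a bet (Dow and Werlang, 1992).

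Kajii and Morris (1997) and Guesnerie (1992) show that a unique equilibrium can be fragile under other perturbations of beliefs. In our model no device is added. The ambiguous signal arises from the same transition uncertainty that tends to zero.

## 3 Preliminaries

### 3.1 The nominal mean-field game

The state space $\mathcal S$, with $|\mathcal S|\ge2$, and the action space $\mathcal A$ are finite. The discount factor is $\gamma\in(0,1)$, the reward is $r(s,a,\mu)$, and the nominal kernel is $P_{s,a}\in\Delta(\mathcal S)$. For $\pi\in\Pi=\Delta(\mathcal A)^{\mathcal S}$, put $\mu P^\pi=\sum_{s,a}\mu(s)\pi(a|s)P_{s,a}$. We write $M=\|r\|_\infty/(1-\gamma)$ and $\operatorname{osc}w=\max w-\min w$. The following assumption is in force throughout.

**Assumption 1.** The reward is continuous in $\mu$, and $P_{s,a}(s')\ge\eta>0$ for all $s,a,s'$.

**Definition 1.** A *mean-field equilibrium* (MFE) from $\mu_0$ is a bounded sequence $(\mu_t,\pi_t,v_t)_{t\ge0}$ such that
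$$\mu_{t+1}=\mu_tP^{\pi_t},\qquad v_t(s)=\max_a\{r(s,a,\mu_t)+\gamma\langle P_{s,a},v_{t+1}\rangle\},$$
and $\pi_t(\cdot|s)$ is supported on the maximizers. It is *stationary* if it is constant in $t$.

An MFE exists from every initial distribution (Jovanovic and Rosenthal, 1988; Saldi et al., 2018). The game is *strongly monotone* if $r(s,a,\mu)=c(s,a)+f(s,\mu)$ and, for some $c_0>0$,
$$\langle\mu-\nu,\,f(\cdot,\mu)-f(\cdot,\nu)\rangle\le-c_0\|\mu-\nu\|_1^2\quad\text{for all }\mu,\nu.\tag{1}$$

### 3.2 $N$-player robust games

Uncertainty is described by nonempty compact convex sets $\mathfrak P(s,a,\mu)\subset\Delta(\mathcal S)$. They have *radius at most* $\rho$ if all their elements satisfy $\|p-P_{s,a}\|_1\le\rho$. We always take $\rho\le\eta$. They have *inner radius at least* $\underline\rho$ if each contains a ball $\{p:\sum p=1,\ \|p-p^0\|_1\le\underline\rho\}$ with some center $p^0=p^0(s,a,\mu)$.

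The dynamics are those of Wang (2026). Let $\mu$ be the empirical distribution of the $N$ states. After seeing all states and actions, nature selects $p^j\in\mathfrak P(s^j,a^j,\mu)$ for every player $j$. The players then move independently. Each player evaluates her discounted reward against her own worst-case nature, which may use the whole past.

A *history* $h=(\mu_0,\dots,\mu_t)$ lists the empirical distributions so far. We write $\mu=\mu(h)$ for its last entry and $h'=(h,\mu')$ for the next history. A *policy* has the form $\pi(a|s,h)$, and it is *stationary* if it depends on $h$ only through $\mu(h)$. We consider symmetric profiles, in which all players use the same policy.

Suppose that the players other than $i$ use $\pi$, and that player $i$ is in state $s\in\operatorname{supp}\mu$ and takes action $a$. For bounded $W$, define
$$(\mathcal QW)(s,a,h)=r(s,a,\mu)+\gamma\,\mathbb E_{a^{-i}}\min_{p^1,\dots,p^N}\mathbb E\,W(s'^{\,i},h').$$
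This operator is monotone and $\gamma$-Lipschitz in the supremum norm. By robust dynamic programming (Iyengar, 2005), the best-response value $V$ and the payoff $J$ from following $\pi$ are the unique bounded solutions of
$$V=\max_a\mathcal QV,\qquad J=\sum_a\pi\,\mathcal QJ.$$
We write $Q=\mathcal QV$, and set $V(s,h)=0$ for $s\notin\operatorname{supp}\mu(h)$.

**Definition 2.** A policy is an *$\varepsilon$-equilibrium* if $J(s,h)\ge V(s,h)-\varepsilon$ for all $h$ and all $s\in\operatorname{supp}\mu(h)$. It is *exact* if $\varepsilon=0$.

Since $V\ge J$, an $\varepsilon$-equilibrium satisfies
$$\sum_a\pi(a|s,h)Q(s,a,h)\ge V(s,h)-\varepsilon.\tag{2}$$
Conversely, a policy supported on the maximizers of $Q$ is exact. For stationary policies, $Q$ is continuous in $\pi$. Kakutani's theorem therefore gives an exact stationary equilibrium for every $N$.

## 4 Knightian Mean-Field Equilibria

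We describe mean-field play by triples $(\mu,\pi,v)\in\Delta(\mathcal S)\times\Pi\times\mathbb R^{\mathcal S}$. For a set $E$ of triples, let $E[\nu]$ be the set of values of its triples with first coordinate $\nu$.

**Definition 3.** A bounded set $E$ is *self-generating* if, for each $(\mu,\pi,v)\in E$, there is a nonempty finite set $G\subset\operatorname{conv}E[\mu P^\pi]$ such that
$$Q_G(s,a)=r(s,a,\mu)+\gamma\min_{w\in G}\langle P_{s,a},w\rangle\tag{3}$$
satisfies
$$v(s)=\max_aQ_G(s,a)=\sum_a\pi(a|s)Q_G(s,a)\quad\text{for all }s.$$
The set $\mathcal K$ of *Knightian equilibria* is the union of all self-generating sets. The set $\mathcal W$ of *weak equilibria* is defined in the same way, with the restriction $|G|=1$.

Values in a self-generating set are bounded by $M$, so both unions are self-generating. We may always take $|G|\le|\mathcal S||\mathcal A|$. The triples of any MFE belong to $\mathcal W$, and $\mathcal W\subset\mathcal K$.

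In a weak equilibrium, a public lottery with known probabilities selects the continuation. In a Knightian equilibrium, several lotteries are possible, and each action is evaluated under the one that is worst for it. Both notions involve only the nominal data $(P,r,\gamma)$.

## 5 Limits of Finite-Player Robust Games

### 5.1 Asymptotic characterization

For each $N$, fix uncertainty sets of radius at most $\rho_N$, where $\rho_N\to0$. Consider the subsequential limits of
$$\big(\mu(h_N),\ \pi_N(\cdot|\cdot,h_N),\ V_N(\cdot,h_N)\big),$$
where $\pi_N$ is an $\varepsilon_N$-equilibrium, $\varepsilon_N\to0$, and $h_N$ is any history. Let $\mathcal L$ be the set of such limits whose first coordinate has full support. Let $\mathcal W^\circ$ and $\mathcal K^\circ$ be the corresponding parts of $\mathcal W$ and $\mathcal K$.

**Theorem 1 (Limit theorem).** We always have $\mathcal W^\circ\subset\mathcal L\subset\mathcal K^\circ$. Moreover:

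1. If $\rho_N\sqrt N\to0$, then $\mathcal L=\mathcal W^\circ$.
2. If the sets have inner radius at least $\underline\rho_N$ and $\underline\rho_N\sqrt N\to\infty$, then $\mathcal L=\mathcal K^\circ$.

Above the threshold, $L_1$, Wasserstein and Kullback–Leibler balls thus produce the same limits. Vanishing uncertainty can enlarge the limit set if and only if $\mathcal K^\circ\ne\mathcal W^\circ$.

### 5.2 A non-asymptotic bound below the threshold

**Theorem 2.** Suppose that (1) holds, and let $(\mu_t^\star,\pi_t^\star,v_t^\star)$ be an MFE. Let $\pi$ be an $\varepsilon$-equilibrium for uncertainty sets of radius at most $\rho$. If $\pi$ is run under the nominal kernel from $\mu_0$, then
$$\sum_{t\ge0}\gamma^t\,\mathbb E\|\mu_t-\mu_t^\star\|_1^2\le C\Big(\|\mu_0-\mu_0^\star\|_1+\varepsilon+\rho\sqrt N+N^{-1/2}\Big),$$
where $C$ depends only on the nominal game.

The next section shows that the scale $\rho\sqrt N$ cannot be improved.

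## 6 Amplification in a Congestion Game

Let $\mathcal S=\{-1,1\}^3$ and $\mathcal A=\{-1,0,1\}$, and write $m_j(\mu)=\sum_s\mu(s)s_j$. For a small $\kappa>0$, set
$$k=\frac{100}{1-\gamma},\qquad\beta=\frac{\gamma\kappa}{8k}.$$
Define
$$P_{s,a}(s')=\frac18\Big(1+\frac a4s_1'+(\beta|a|+\kappa s_1)s_2'\Big),\qquad r(s,a,\mu)=\frac{\gamma\beta^2}2|a|+1-8\mu(s).\tag{4}$$
The only coupling is the congestion term $f(s,\mu)=1-8\mu(s)$, which satisfies (1) with $c_0=1$.

Action $0$ is abstention. Actions $\pm1$ are two ways to participate, with opposite exposures to future congestion. The coordinate $s_3$ is a fair coin that no action affects. The *participation rate* is
$$\sigma(h)=\sum_{s,a}\mu(s)\pi(a|s,h)|a|.$$

**Proposition 1.** For small $\kappa$, the game (4) has a stationary MFE. All its stationary MFE have the same distribution $\mu^\star$ and the same participation rate $(1+\gamma\kappa^2)/2$.

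**Theorem 3 (Amplification).** For every $\gamma\in(0,1)$ and all sufficiently small $\kappa>0$, the following holds. Let
$$0<\rho\le\kappa^3,\qquad N\ge(\kappa\rho)^{-2},\qquad0\le\varepsilon\le\kappa^3\rho.$$

1. Without uncertainty, every $\varepsilon$-equilibrium has $|\sigma(h_t)-\tfrac12|\le0.01$.
2. Let $\mathfrak P(s,a,\mu)$ be the $L_1$ ball around $P_{s,a}$ of radius
$$\varrho(\mu)=\min\{\rho,\ (2\rho+8m_3(\mu))^+\}.$$
Then **every** $\varepsilon$-equilibrium has $\sigma(h_t)\le\kappa$.
3. For any uncertainty sets of radius at most $\kappa^3$ and inner radius at least $\rho$, some exact stationary equilibrium has $\sigma(h_t)\le\kappa$.

In each part, the policy is run under the nominal kernel from an arbitrary initial distribution. For each $t\ge1$, the conclusion holds with probability at least $1-70/(N\rho^2)$.

The nominal game is fixed before $\rho$ and $N$ are chosen. The function $\varrho$ is $8$-Lipschitz for every $\rho$, so the sets in part 2 satisfy the standing assumptions of Wang (2026). Part 3 covers $L_1$ and Kullback–Leibler balls of constant radius.

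The mechanism in part 2 is a feedback loop. Uncertainty first creates a participation shortfall of order $\rho$. By biasing the coins, nature can move the population to a nearby distribution where this shortfall is absent. Future participation is therefore ambiguous, which penalizes both ways of participating and creates a larger shortfall today. The loop has gain greater than one, so it stops only when participation is nearly exhausted.

**Remark 1 (Robust mean-field equilibria miss the collapse).** As $\rho\to0$, the stationary robust mean-field equilibria of Wang (2026) accumulate at stationary nominal MFE, by compactness and continuity of the Bellman equation. Their participation rate is therefore close to $1/2$. Such policies may be approximately Nash, but in part 2 they are far from every exact symmetric equilibrium.

**Remark 2 (Cost in the true model).** Under a collapsing policy, $m_2(\mu_2)=O(\kappa^2)$ with high probability, whereas $m_2(\mu^\star)=\beta/2$. Apply Theorem 2 with $\rho=0$ and $\mu_0$ near $\mu^\star$. For large $N$, the policy's equilibrium gap in the nominal game is at least a positive constant independent of $\rho$ and $N$.

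**Remark 3 (Sample size).** A confidence set built from $n$ samples per state-action pair has radius of order $n^{-1/2}$. The threshold then corresponds to $n\asymp N$.

## 7 Stability under Strategic Complementarities

Suppose that $\mathcal S$ and $\mathcal A$ are totally ordered, and let $\preceq$ denote stochastic dominance. We use conditions of the type studied by Adlakha and Johari (2013).

**Assumption 2.**

1. For every nondecreasing $g$, the map $(s,a)\mapsto\langle P_{s,a},g\rangle$ is nondecreasing and supermodular.
2. The reward is supermodular in $(s,a)$ and nondecreasing in $s$.
3. If $\mu\preceq\nu$, then $r(s,a,\nu)-r(s,a,\mu)$ is nondecreasing in $(s,a)$.

**Theorem 4.** Suppose that Assumption 2 holds and that all MFE from $\mu$ have the same flow of distributions. Then every triple of $\mathcal K$ with first coordinate $\mu$ is the first triple of an MFE.

If this uniqueness holds for every $\mu$, Theorem 1 shows that every limit in $\mathcal L$ comes from a nominal MFE, however slowly $\rho_N$ tends to zero.

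## 8 Conclusion

Transition uncertainty above the scale $N^{-1/2}$ gives nature control of a public signal, and this control survives as the uncertainty vanishes. The resulting limits are the Knightian mean-field equilibria. Strong monotonicity does not prevent every symmetric robust equilibrium from leaving the nominal prediction, whereas uniqueness together with complementarities does.

Our results assume symmetric profiles and a positive nominal kernel that does not depend on the population. We have not identified the limit set when $\rho_N\sqrt N$ tends to a positive constant. We also leave open whether balls of constant radius can force all equilibria to collapse.

## Appendix A: One-Step Estimates

Since $\rho\le\eta$, every admissible transition law has all entries at least $\eta/2$. Let $\mathbf 1_x$ denote the unit vector at $x\in\mathcal S$.

**Lemma 1.** Let $\mathbf n$ be the count vector of $n\ge N-1$ independent $\mathcal S$-valued variables, each taking every value with probability at least $\eta/2$. Then, for all $x,y$,
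$$d_{\rm TV}(\mathbf n+\mathbf 1_x,\ \mathbf n+\mathbf 1_y)\le(\eta N)^{-1/2}.$$

*Proof.* Let $x\ne y$. Generate each variable by drawing it uniformly from $\{x,y\}$ with probability $\eta$, and from a residual law otherwise. Condition on which variables use the uniform draw and on the values of the others. Let $B\sim\mathrm{Bin}(n,\eta)$ be the number of uniform draws.

The conditional distance is the distance between $\mathrm{Bin}(B,\frac12)$ and its unit shift. This equals the largest binomial probability, which is at most $(B+1)^{-1/2}$. The claim follows from Jensen's inequality and $\mathbb E(B+1)^{-1}\le1/(\eta(n+1))$. ∎

Fix a policy $\pi$ and a history $h$, and put $\hat\mu=\mu P^{\pi(\cdot|\cdot,h)}$. A *move* of nature assigns admissible transition laws to each joint action. Let $\Lambda(h)$ be the compact set of laws of $\mu'$ produced by these moves when all players follow $\pi$. Let $\lambda_0$ be the law of $\mu'$ under the nominal kernel.

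**Lemma 2.** There is $C=C(|\mathcal S|,\eta)$ such that every $\lambda\in\Lambda(h)$ satisfies
$$\big(\mathbb E_\lambda\|\mu'-\hat\mu\|_1^2\big)^{1/2}\le\rho+CN^{-1/2},\qquad d_{\rm TV}(\lambda,\lambda_0)\le\rho\sqrt{N/\eta}.\tag{5}$$
Moreover, for bounded $W$, every $s\in\operatorname{supp}\mu$ and every $a$,
$$\Big|\mathcal QW(s,a,h)-r(s,a,\mu)-\gamma\min_{\lambda\in\Lambda(h)}\mathbb E_\lambda\langle P_{s,a},W(\cdot,h')\rangle\Big|\le\rho\max_{\lambda\in\Lambda(h)}\mathbb E_\lambda\operatorname{osc}W(\cdot,h')+\frac{C\|W\|_\infty}{\sqrt N}.\tag{6}$$

*Proof.* Given the joint action, couple each transition with a nominal one, independently across players, with mismatch probability at most $\rho/2$. If $B$ is the number of mismatches, the two empirical distributions differ by at most $2B/N$, and $\mathbb E(2B/N)^2\le(\rho+1/N)^2$. The nominal next states are independent, so their empirical distribution has mean square $L_1$ distance at most $|\mathcal S|/N$ from $\hat\mu$. This proves the first bound in (5).

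Each admissible law has relative entropy at most $\rho^2/\eta$ with respect to the nominal one, by the $\chi^2$ bound. Additivity of relative entropy and Pinsker's inequality give the second bound.

For (6), fix $x_0\in\mathcal S$, and fix the actions $a^{-i}$ and transition laws $p^{-i}$ of the other players. Let $\mathbf n$ count their next states, and put $\tilde h=(h,(\mathbf n+\mathbf 1_{x_0})/N)$. Define
$$F=\mathbb E\langle P_{s,a},W(\cdot,\tilde h)\rangle,\qquad\Omega=\mathbb E\operatorname{osc}W(\cdot,\tilde h).$$
Neither quantity depends on the action that player $i$ takes or on her transition law. Her next state is independent of $\mathbf n$. Conditioning on it and applying Lemma 1, we may replace $h'$ by $\tilde h$ in each expectation below at a cost $O(\|W\|_\infty N^{-1/2})$. Up to that error:

- $\mathbb E\langle P_{s,a},W(\cdot,h')\rangle$ equals $F$, and $\mathbb E\operatorname{osc}W(\cdot,h')$ equals $\Omega$;
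- if $p^i\in\mathfrak P(s,a,\mu)$, then $\mathbb EW(s'^{\,i},h')$ equals $\mathbb E\langle p^i,W(\cdot,\tilde h)\rangle$, which is within $\rho\Omega$ of $F$.

Nature optimizes separately for each joint action. Hence the minimum over $\lambda$ in (6) is $\mathbb E_{a^{-i}}\min_{p^{-i}}F$, and the maximum is $\mathbb E_{a^{-i}}\max_{p^{-i}}\Omega$, up to the same error. Comparing with the definition of $\mathcal Q$ proves (6). ∎

## Appendix B: Proof of Theorem 1

### B.1 Every limit is Knightian

We show that $\mathcal L$ is self-generating. Let $(\mu,\pi,v)\in\mathcal L$ be obtained along $(\pi_N,h_N)$. For each pair $b=(s,a)$, choose $\lambda_N^b\in\Lambda(h_N)$ minimizing $\mathbb E_\lambda\langle P_b,V_N(\cdot,h')\rangle$. Let $\Xi_N^b$ be the law under $\lambda_N^b$ of
$$\big(\mu',\ \pi_N(\cdot|\cdot,h'),\ V_N(\cdot,h')\big).$$
These laws live on a fixed compact set. Pass to a subsequence along which $\Xi_N^b\to\Xi^b$ weakly for all $b$.

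Every point in the support of $\Xi^b$ is a limit of points in the supports of $\Xi_N^b$. By (5), its first coordinate is $\mu P^\pi$, which has full support. The point therefore belongs to $\mathcal L$. Consequently, the mean $w^b$ of the third coordinate under $\Xi^b$ lies in $\operatorname{conv}\mathcal L[\mu P^\pi]$.

Put $G=\{w^b\}_b$. Minimality of $\lambda_N^b$ gives $\langle P_b,w^b\rangle=\min_{w\in G}\langle P_b,w\rangle$. By (6), $Q_N(\cdot,\cdot,h_N)\to Q_G$. Passing to the limit in $V_N=\max_aQ_N$ and in (2) verifies Definition 3. Thus $\mathcal L\subset\mathcal K^\circ$.

If $\rho_N\sqrt N\to0$, the second bound in (5) shows that all the $w^b$ coincide. In that case $\mathcal L\subset\mathcal W^\circ$.

### B.2 Every equilibrium is attained

Let $E=\mathcal W$, or let $E=\mathcal K$ under the hypothesis of part 2. Fix a target triple in $E$ whose first coordinate has full support.

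For each $\tau=(\nu,\pi,v)\in E$, fix a generating set $G=\{w_1,\dots,w_n\}$ with $n\le|\mathcal S||\mathcal A|$, taking $n=1$ if $E=\mathcal W$. By Carathéodory's theorem, we can write convex combinations
$$w_j=\sum_{l=0}^{|\mathcal S|}\theta_{jl}v_{jl},\qquad\tau_{jl}=(\nu P^\pi,\pi_{jl},v_{jl})\in E.$$
Put $\omega_N=(\rho_N+N^{-1/2})^{1/2}$ and $L=\lceil N^{1/4}\rceil$, and fix a state $s_*$.

**Step 1: the policy.** We label each history $h$ by a triple of $E$ whose first coordinate is within $\omega_N$ of $\mu(h)$. The policy $\pi_N$ plays the second coordinate of the label, and $\widetilde V(\cdot,h)$ denotes the third. A *fresh label* at $\mu$ is the first triple of an MFE from $\mu$.

One-term histories receive fresh labels, except that an empirical distribution nearest to the target receives the target triple. Suppose that $h$ has label $\tau$. If $\|\mu'-\nu P^\pi\|_1>\omega_N$, give $h'$ a fresh label. Otherwise write
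$$N\mu'(s_*)=LB+R,\qquad0\le R<L,$$
and give $h'$ the label $\tau_{jl}$ selected as follows.

- If $n=1$, take $j=1$. Otherwise choose $j$ to minimize $|LB/N-\bar x-j\underline\rho_N/(2n)|$. Here $\bar x$ is the mean of $\mu'(s_*)$ when nature uses the centers $p^0$.
- Partition $\{0,\dots,L-1\}$ into intervals whose lengths are within $1$ of $L\theta_{jl}$. Let $l$ index the interval containing $R$.

All estimates below are uniform in $h$ and in $\lambda\in\Lambda(h)$.

**Step 2: nature cannot bias the lottery.** Assumption 1 gives $\|\hat\mu-\nu P^\pi\|_1\le(1-\eta)\omega_N$. By (5) and Markov's inequality, a fresh label has probability $O(\omega_N)$.

Let $\phi$ be the probability mass function of $N\mu'(s_*)$. Lemma 1, applied conditionally on the actions, gives $\sum_x|\phi(x+1)-\phi(x)|\le2(\eta N)^{-1/2}$. Averaging $\phi$ over consecutive blocks of length $L$ therefore changes it by $O(LN^{-1/2})=o(1)$ in $L_1$. Under the averaged law, $R$ is uniform and independent of $B$. Hence
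$$\mathbb E_\lambda\widetilde V(\cdot,h')=\sum_j\lambda(\text{index }j)\,w_j+o(1).\tag{7}$$

**Step 3: nature can choose the index.** Suppose that $n>1$. In every player's center $p^0$, move mass $j\underline\rho_N/(2n)$ from another state to $s_*$. This move is admissible. It gives $\mu'(s_*)$ mean $\bar x+j\underline\rho_N/(2n)$ and variance at most $1/N$. Both $N^{-1/2}$ and $L/N$ are $o(\underline\rho_N)$, so index $j$ is selected with probability $1-o(1)$.

**Step 4: verification.** By (6), (7), Step 3 and uniform continuity of $r$, the function $\mathcal Q\widetilde V(\cdot,\cdot,h)$ is within $o(1)$ of the function $Q_G$ attached to the label of $h$. Both $\max_a\mathcal Q\widetilde V$ and $\sum_a\pi_N\mathcal Q\widetilde V$ therefore equal $\widetilde V+o(1)$. By contraction, $V_N$ and $J_N$ both equal $\widetilde V+o(1)$. Thus $\pi_N$ is an $o(1)$-equilibrium, and the target belongs to $\mathcal L$. ∎

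## Appendix C: Proof of Theorem 2

We apply the duality argument of Lasry and Lions. Put
$$\xi=\varepsilon+\rho\sqrt N+N^{-1/2},\qquad V_t=V(\cdot,h_t),\qquad\bar V_t=\mathbb E[V_{t+1}\mid h_t].$$
For $s\in\operatorname{supp}\mu_t$, Lemma 2 gives
$$Q(s,a,h_t)=r(s,a,\mu_t)+\gamma\langle P_{s,a},\bar V_t\rangle+O(\xi).$$
Let $R_t(\nu)$ be the average of $r(\cdot,\cdot,\nu)$ under $\mu_t(s)\pi(a|s,h_t)$, and let $R_t^\star(\nu)$ be its average under $\mu_t^\star(s)\pi_t^\star(a|s)$. Put $b_t=\mu_t^\star(\mathcal S\setminus\operatorname{supp}\mu_t)$. The Bellman equations and (2) give
$$\begin{aligned}
\langle\mu_t,V_t\rangle&\le R_t(\mu_t)+\gamma\langle\hat\mu_t,\bar V_t\rangle+O(\xi),\\
\langle\mu_t^\star,V_t\rangle&\ge R_t^\star(\mu_t)+\gamma\langle\mu_{t+1}^\star,\bar V_t\rangle-O(\xi+b_t),\\
\langle\mu_t,v_t^\star\rangle&\ge R_t(\mu_t^\star)+\gamma\langle\hat\mu_t,v_{t+1}^\star\rangle,\\
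\langle\mu_t^\star,v_t^\star\rangle&=R_t^\star(\mu_t^\star)+\gamma\langle\mu_{t+1}^\star,v_{t+1}^\star\rangle.
\end{aligned}$$
Combine these with signs $+,-,-,+$. Using (1) and $\mathbb E\|\mu_{t+1}-\hat\mu_t\|_1=O(N^{-1/2})$, we find that $I_t=\mathbb E\langle\mu_t-\mu_t^\star,V_t-v_t^\star\rangle$ satisfies
$$c_0\,\mathbb E\|\mu_t-\mu_t^\star\|_1^2\le\gamma I_{t+1}-I_t+O(\xi+\mathbb Eb_t).$$
Here $b_0$ and $|I_0|$ are $O(\|\mu_0-\mu_0^\star\|_1)$, and $\mathbb Eb_t\le(1-\eta)^N$ for $t\ge1$. Multiplying by $\gamma^t$ and summing proves the bound. ∎

## Appendix D: The Congestion Game

In this appendix, implied constants depend only on $\gamma$, and $\kappa$ is small in terms of $\gamma$. In particular $\beta\asymp\kappa$, and we may take $\eta=1/16$.

### D.1 Notation and the nominal equilibrium

Let $n_a(h)=\sum_s\mu(s)\pi(a|s,h)$, so that $\sigma=n_1+n_{-1}$. Define
$$x=\frac{n_1-n_{-1}}4,\qquad y=\beta\sigma+\kappa m_1(\mu).$$
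Then $\hat\mu(s)=\frac18(1+xs_1+ys_2)$ and $|y|\le2\kappa$. Define also
$$\bar U=\frac{\gamma\kappa\beta}2,\qquad U=\bar U-\gamma\kappa y,\qquad Z=m_1(\mu)+\bar U-U,\qquad g(s,h)=f(s,\mu)-\gamma\kappa s_1y(h).$$
We have $\bar U\asymp\kappa^2$ and $U=O(\kappa^2)$. Direct computation from (4) gives
$$\langle P_{s,a},g(\cdot,h')\rangle=-\frac a4Z(h')-(\beta|a|+\kappa s_1)m_2(\mu'),\qquad\frac{\gamma\beta^2}2-\gamma\beta y=\frac\gamma4\cdot\frac U{2k}.\tag{8}$$

Call a history *good* if $|m_1(\mu)|\le\kappa$. At a good history, $U$ measures the participation shortfall:
$$U=\bar U\,\big(1-2\sigma+O(\kappa)\big).\tag{9}$$

*Proof of Proposition 1.* In a stationary state, $m_1=x$ and $m_2=y$. Thus $y=\beta\sigma+\kappa x$ and $Z=x+\gamma\kappa y$. By (8),
$$r(s,a,\mu)+\gamma\langle P_{s,a},g\rangle=g(s)+\frac\gamma4\Big(\frac{|a|U}{2k}-aZ\Big).$$
The value is therefore $g$ plus a constant, and the optimal actions maximize the last bracket.

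If $\sigma=0$, then $Z=0$ and $U>0$, so abstention is not optimal. If exactly one action $a\in\{\pm1\}$ is used, then $x=a\sigma/4$ and $y=O(\kappa\sigma)$. Hence $aZ>0$, and $-a$ is strictly better.

Both actions are therefore used, which forces $Z=0$ and $U\ge0$. It follows that $y=\beta\sigma/(1+\gamma\kappa^2)\le\beta/2$. So $\sigma<1$, abstention is used, and $U=0$. We obtain
$$y=\beta/2,\qquad x=-\gamma\kappa\beta/2,\qquad\sigma=(1+\gamma\kappa^2)/2.$$
Conversely, the policy $\pi(\pm1|s)=\sigma/2\pm2x$ realizes these values and makes all three actions optimal. ∎

### D.2 Reduction to a scalar problem

In this subsection, the uncertainty sets have radius at most $\bar\rho\le\kappa^3$. We put $\delta=\kappa\bar\rho$ and assume $N\ge\delta^{-2}$. The errors below have order $\delta$, which is smaller than the effect of order $\bar\rho$ that will be amplified.

Call an action $a$ *popular* at $h$ if $n_a(h)\ge\kappa^2$. We assume the following property of the policy.

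**(H)** If $a\in\{\pm1\}$ is popular at $h$, then $Q(s,a,h)\ge Q(s,-a,h)-\delta$ for some $s\in\operatorname{supp}\mu$.

Call $h$ *free* if every popular action $a$ satisfies $Q(s,a,h)\ge V(s,h)-\delta$ for some $s\in\operatorname{supp}\mu$. In an $\varepsilon$-equilibrium with $\varepsilon\le\kappa^2\delta$, averaging (2) over $\mu$ shows that every history is free. In that case (H) holds.

**Lemma 3.** Assume (H). At every history, $x=O(\kappa^2)$, and under every $\lambda\in\Lambda(h)$ the next history is good with probability $1-O(\delta)$. Moreover, there is a function $e(h)=O(1)$ such that, with
$$q(a,h)=\frac{|a|U(h)}{2k}+\min_{\lambda\in\Lambda(h)}\mathbb E_\lambda[e(h')-aZ(h')],$$
we have, for $s\in\operatorname{supp}\mu$,
$$Q(s,a,h)=g(s,h)+\frac\gamma4q(a,h)+O(\delta),\qquad e(h)=\gamma\max_aq(a,h)+O(\delta).\tag{10}$$

*Proof.* On the support of $\mu$, put $e(s,h)=4(V(s,h)-g(s,h))$. Let $e(h)$ be any one of these values, and set $e(s,h)=e(h)$ off the support. Then $W=g+e/4$ is $O(1)$ and $Q=\mathcal QW$. Put $\omega=\sup_h\operatorname{osc}e(\cdot,h)$.

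By (5) and the formula for $\hat\mu$, uniformly in $\lambda$,
$$\mathbb E_\lambda m_1(\mu')=x+O(\bar\rho),\qquad\mathbb E_\lambda m_2(\mu')=y+O(\bar\rho),\qquad\mathbb E_\lambda\operatorname{osc}W(\cdot,h')=O(|x|+\kappa+\omega).$$
The coefficient of $m_2(\mu')$ in (8) is $O(\kappa)$. Therefore (6) and (8) give
$$Q(s,a,h)=g(s,h)+\frac\gamma4\Big\{\frac{|a|U}{2k}+\min_\lambda\mathbb E_\lambda\big[\langle P_{s,a},e(\cdot,h')\rangle-aZ(h')\big]\Big\}+O(\delta+\bar\rho|x|+\bar\rho\omega).\tag{11}$$

Changing $s$ changes $P_{s,a}$ by at most $2\kappa$ in $L_1$, so it changes the expression in braces by at most $\kappa\omega$. Maximize over $a$, take the supremum over $h$, and absorb the terms in $\omega$. This yields
$$\omega=O\big(\delta+\bar\rho\sup_h|x(h)|\big).\tag{12}$$
In particular $\omega=O(\bar\rho)$.

Since $\mathbb E_\lambda Z(h')=x+O(\kappa^2)$ for all $\lambda$, (11) now gives
$$Q(s,1,h)-Q(s,-1,h)=-\frac\gamma2x+O(\kappa^2).$$
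If $|x|>\kappa^2$, the action $\operatorname{sign}x$ is popular, and (H) implies $|x|=O(\kappa^2)$. So this bound holds at every history. Then (12) gives $\omega=O(\delta)$, and (11) becomes (10).

Finally, a non-good next history requires $\|\mu'-\hat\mu\|_1>\kappa/2$. By (5), this has probability $O(\bar\rho^2/\kappa^2)=O(\delta)$. ∎

Define
$$D(h)=\max_\lambda\mathbb E_\lambda Z(h')-\min_\lambda\mathbb E_\lambda Z(h'),\qquad\Gamma(h)=q(1,h)+q(-1,h)-2q(0,h).$$
The definition of $q$ gives
$$\frac Uk-D\ \le\ \Gamma\ \le\ \frac Uk-D+4\max_\lambda|\mathbb E_\lambda e(h')|,\qquad\Gamma\le\frac Uk.\tag{13}$$
For the last inequality, evaluate both $q(1,h)$ and $q(-1,h)$ at a minimizer of $\mathbb E_\lambda e(h')$. Since $x=O(\kappa^2)$, we also have
$$\sigma\ge\kappa\quad\Longrightarrow\quad\text{both }1\text{ and }-1\text{ are popular}.\tag{14}$$

**Lemma 4.** Assume (H). At a good free history,
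$$q(0,h)=\max_aq(a,h)+O(\delta),\qquad U\le kD+O(\delta).$$
If in addition $\sigma\ge\kappa$, then $\Gamma=O(\delta)$.

*Proof.* By (10), each popular action maximizes $q$ up to $O(\delta)$. Suppose that action $0$ is not popular. Then $\sigma>1-\kappa^2$, and (14) gives $\Gamma\ge-O(\delta)$. However, (9) and (13) give $\Gamma\le-\bar U/(2k)$. These bounds are incompatible, because $\bar U\asymp\kappa^2$ and $\delta\le\kappa^4$.

So action $0$ is popular. This proves the first claim and gives $\Gamma\le O(\delta)$. The second claim follows from (13). If $\sigma\ge\kappa$, all three actions are popular, so $\Gamma=O(\delta)$. ∎

Under the nominal kernel, $m_1(\mu')$ and $m_3(\mu')$ have conditional means $x$ and $0$, and conditional variances at most $1/N$. By Chebyshev's inequality, any policy satisfying (H) has, for each $t\ge1$,
$$\mathbb P\big(h_t\text{ is good and }|m_3(\mu_t)|\le\rho/8\big)\ge1-\frac4{N\kappa^2}-\frac{64}{N\rho^2}\ge1-\frac{70}{N\rho^2}.\tag{15}$$
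It remains to prove each part of Theorem 3 on this event.

### D.3 Proof of Theorem 3, part 1

Take $\bar\rho=\rho$. Every history is free, and $D=0$. At a good history, Lemma 4 gives $U\le O(\delta)$, so (9) gives $\sigma\ge\frac12-O(\kappa)$. Lemma 4 and (13) then give $U=k\Gamma+kD\le O(\delta)$ with $\Gamma=O(\delta)$; here equality holds because $\Lambda(h)$ is a singleton. Thus $U=O(\delta)$ and $\sigma=\frac12+O(\kappa)$. ∎

### D.4 Proof of Theorem 3, part 2

Again take $\bar\rho=\rho$, so that $\delta=\kappa\rho$ and every history is free.

**Step 1: the shortfall is $k$ times the ambiguity.** At good histories, Lemma 4 and (10) give
$$e(h)=\gamma\min_\lambda\mathbb E_\lambda e(h')+O(\delta).$$
The next history is good with probability $1-O(\delta)$. Hence $\sup_{\rm good}|e|\le\gamma\sup_{\rm good}|e|+O(\delta)$, and so $\mathbb E_\lambda e(h')=O(\delta)$ for all $h$ and $\lambda$.

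By (9), (13) and Lemma 4, there is a constant $C_0=C_0(\gamma)$ such that every good history satisfies
$$U\le\min\{kD+C_0\delta,\ 2\bar U\},\qquad
U\ge\begin{cases}kD-C_0\delta&\text{if }\sigma\ge\kappa,\\ \bar U/2&\text{if }\sigma<\kappa.\end{cases}\tag{16}$$
In particular, the function $Y=(U+C_0\delta)\mathbf 1_{\{\text{good}\}}$ is nonnegative.

Call a history *on* if $m_3(\mu)\ge-\rho/8$, and *off* if $m_3(\mu)\le-\rho/4$. At an on history the radius is $\rho$. At an off history it is zero, so $D=0$ and $Y\le2C_0\delta$.

**Step 2: three moves of nature.** Fix a good on history. Let $\lambda_0,\lambda_1,\lambda_2$ be the laws obtained when every player is given, respectively,
$$P_{s,a}(s'),\qquad P_{s,a}(s')(1-\rho s_3'),\qquad P_{s,a}(s')-\frac\rho8s_1'.$$
All three moves are admissible. Put $w_j=\mathbb E_{\lambda_j}Y(h')\ge0$. Then
$$\mathbb E_{\lambda_j}Z(h')=x+\bar U-w_j-\rho\mathbf 1_{\{j=2\}}+O(\delta).\tag{17}$$

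The likelihood ratio of the first two laws is
$$\frac{d\lambda_1}{d\lambda_0}=\prod_{i=1}^N(1-\rho s_3'^{\,i})=\exp\Big(N\Big[\tfrac12\log(1-\rho^2)-m_3(\mu')\operatorname{artanh}\rho\Big]\Big).$$
Unless $h'$ is off, this ratio is at most $e^{-N\rho^2/8}\le\frac12$. Splitting according to whether $h'$ is off gives $w_1\le w_0/2+2C_0\delta$. Comparing $\lambda_1$ with $\lambda_0$, and $\lambda_0$ with $\lambda_2$, in (17), we obtain
$$D\ge\frac{w_0}2-O(\delta),\qquad D\ge\rho-w_0-O(\delta).\tag{18}$$
Therefore $3D\ge\rho-O(\kappa\rho)$, and $D\ge\rho/4$. In particular $\delta\le4\kappa D$.

**Step 3: amplification.** Let $U_*$ be the infimum of $U$ over all good on histories. Under $\lambda_0$, the next history is good and on with probability at least $1/2$. Hence $w_0\ge U_*/2$. Using $\delta\le4\kappa D$ to absorb the errors in (16) and (18), we find that every good on history satisfies
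$$D\ge\max\Big\{\frac\rho4,\frac{U_*}8\Big\},\qquad U\ge\min\Big\{\frac{kD}2,\frac{\bar U}2\Big\}.$$
It follows that $U_*>0$ and $U_*\ge\min\{kU_*/16,\ \bar U/2\}$. Since $k>16$, this forces $U_*\ge\bar U/2$.

Thus $D\ge\bar U/16$ at every good on history. If $\sigma\ge\kappa$ at such a history, then
$$U\ge\frac{kD}2\ge\frac{k\bar U}{32}>2\bar U,$$
which contradicts (16). So $\sigma<\kappa$, and (15) completes the proof. ∎

### D.5 Proof of Theorem 3, part 3

Take $\bar\rho=\kappa^3$ and $\delta=\kappa^4$. Call a good distribution $\mu$ *calm* if
$$m_2(\mu)<\beta/6\quad\text{and}\quad\operatorname{dist}(m_3(\mu)/\rho,\ \mathbb Z)>1/4.$$
Call every other good distribution *capped*. We impose the constraint $\sigma\ge1/3$ at calm distributions and $\sigma\le\kappa$ at capped distributions. Non-good distributions are unconstrained.

For a stationary policy $\pi$, let $Q$ be its unconstrained best-response function. Map $\pi$ to the set of stationary policies $\tilde\pi$ that, at every $\mu$, maximize
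$$\sum_{s,a}\mu(s)\tilde\pi(a|s,\mu)Q(s,a,\mu)$$
subject to the constraint. This correspondence has a closed graph and nonempty convex compact values. By Kakutani's theorem, it has a fixed point $\pi$.

Moving probability between $1$ and $-1$ preserves the constraints, so (H) holds. The objective is linear, so wherever no constraint binds, $\pi$ is supported on the maximizers of $Q$ and the history is free. It suffices to show that no constraint binds.

**Step 1: $e$ is small.** At a good distribution with a slack constraint, Lemma 4 gives $q(0)=\max q+O(\delta)$. The same holds at a calm distribution with $\sigma=1/3$, because some occupied state uses action $0$ and is allowed to switch.

At a capped distribution with $\sigma=\kappa$, (14) and (H) give $q(1)=q(-1)+O(\delta)$. By (9) and (13),
$$q(\pm1)-q(0)=\frac\Gamma2+O(\delta)\le\frac{0.6\,\bar U}k.$$
Hence $|e-\gamma\min_\lambda\mathbb E_\lambda e|\le0.6\,\bar U/k+O(\delta)$ at every good distribution. Since $k(1-\gamma)=100$, the contraction argument of Step 1 in Section D.4 yields
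$$|\mathbb E_\lambda e(h')|\le\bar U/100\quad\text{for all }h,\lambda.\tag{19}$$

**Step 2: calm distributions.** Here $y\ge\beta/3-O(\kappa^2)$. By (5), under every move the next distribution is capped with probability $1-O(\delta)$. At capped distributions, (9) gives $U=\bar U+O(\kappa^3)$. Therefore $D=O(\kappa^3)$ at a calm distribution.

Step 1 gives $\Gamma\le O(\delta)$, so (13) gives $U\le O(\kappa^3)$. By (9), $\sigma\ge\frac12-O(\kappa)$, and the constraint is slack.

**Step 3: capped distributions.** Here $y=O(\kappa^2)$. Under every move, the next distribution is good and has $m_2<\beta/6$ with probability $1-O(\delta)$.

Nature may add $us_3'/8$ to every center $p^0$, for any $|u|\le\rho$. This shifts the mean of $m_3(\mu')$ by $u$, while its variance is at most $1/N\le\kappa^2\rho^2$. Nature can thus place the mean in $\rho(\mathbb Z+\frac12)$ or in $\rho\mathbb Z$. The next distribution is then calm or capped, respectively, with probability $1-O(\kappa^2)$.

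By the bounds on $U$ in Step 2, $D\ge\bar U-O(\kappa^3)$. Now (13) and (19) give
$$\Gamma\le\frac{2\bar U}k-\bar U+\frac{4\bar U}{100}+O(\kappa^3)<-\frac{\bar U}2.$$
If $\sigma=\kappa$, both $1$ and $-1$ are used, and switching from either to $0$ is allowed. This would give $\Gamma\ge-O(\delta)$, a contradiction. So the cap is slack.

The policy $\pi$ is therefore an exact stationary equilibrium. On the event in (15), $\mu_t$ is capped, and so $\sigma(h_t)\le\kappa$. ∎

## Appendix E: Proof of Theorem 4

We adapt the sandwich argument of Milgrom and Roberts (1990). A minimum need not preserve supermodularity, so we compare Knightian values with those of an ordinary decision problem.

For a flow $\mathbf m=(\mathbf m_t)_{t\ge0}$ of distributions, let $\bar v_t$ and $\bar Q_t$ be the optimal value and action-value functions of one player facing $\mathbf m$ under $P$. Value iteration and Assumption 2 show that $\bar v_t$ is nondecreasing and $\bar Q_t$ is supermodular. The largest maximizer $\bar a_t(s)$ of $\bar Q_t(s,\cdot)$ is therefore nondecreasing in $s$.

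**Lemma 5.** Let $(\mathcal V_t)_{t\ge0}$ be uniformly bounded sets of pairs $(Q,v)$ with $v=\max_aQ$. Suppose that each $Q$ in $\mathcal V_t$ has the form (3), with a distribution $\nu\preceq\mathbf m_t$ in place of $\mu$, and with $G$ in the convex hull of the values in $\mathcal V_{t+1}$. Then every maximizer of $Q(s,\cdot)$ is at most $\bar a_t(s)$.

*Proof.* For a function $u$ on a finite partially ordered set, put $d(u)=\max_{z\le z'}(u(z)-u(z'))\ge0$. Let $b$ be the supremum of $d(\bar v_t-v)$ over all $t$ and all pairs in $\mathcal V_t$.

Convexity of $d$ gives $d(\bar v_{t+1}-w)\le b$ for $w\in G$. Such a function is the sum of its running maximum, which is nondecreasing, and a function with values in $[-b,0]$. Since
$$(\bar Q_t-Q)(s,a)=r(s,a,\mathbf m_t)-r(s,a,\nu)+\gamma\max_{w\in G}\langle P_{s,a},\bar v_{t+1}-w\rangle,$$
Assumption 2 gives $d(\bar Q_t-Q)\le\gamma b$ for the product order.

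Let $s\le s'$. Choose $a$ maximizing $\bar Q_t(s,\cdot)$ and $a'$ maximizing $Q(s',\cdot)$. By the last bound and supermodularity of $\bar Q_t$,
$$\begin{aligned}
v(s')-v(s)&\le Q(s',a')-Q(s,a\wedge a')\\
&\le\bar Q_t(s',a')-\bar Q_t(s,a\wedge a')+\gamma b\\
&\le\bar Q_t(s',a\vee a')-\bar Q_t(s,a)+\gamma b\\
&\le\bar v_t(s')-\bar v_t(s)+\gamma b.
\end{aligned}$$
Thus $b\le\gamma b$, so $b=0$ and $\bar Q_t-Q$ is nondecreasing. A maximizer of $Q(s,\cdot)$ above $\bar a_t(s)$ would then also maximize $\bar Q_t(s,\cdot)$, which is impossible. ∎

*Proof of Theorem 4.* Flows starting at $\mu$ form a complete lattice under $\preceq$. Define
$$\Phi(\mathbf m)_0=\mu,\qquad\Phi(\mathbf m)_{t+1}=\Phi(\mathbf m)_tP^{\bar a_t}.$$
Every fixed point of $\Phi$ is an MFE flow. By Assumption 2, if $\nu\preceq\nu'$ and $\pi(\cdot|s)$ is supported on actions at most $\bar a_t(s)$, then
$$\nu P^\pi\preceq\nu'P^{\bar a_t}.\tag{20}$$
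Apply Lemma 5 to the ordinary value functions of a smaller flow. Together with (20), it shows that $\Phi$ is monotone.

Let $E_0$ consist of the triples of $\mathcal K$ with first coordinate $\mu$. Let $E_{t+1}$ consist of those whose first coordinate is $\nu P^\pi$ for some $(\nu,\pi,v)\in E_t$. Let $\mathbf m_t$ be the least upper bound of the first coordinates in $E_t$.

By Lemma 5, (20) and induction, $\Phi(\mathbf m)_t$ is also an upper bound of these coordinates. Hence $\Phi(\mathbf m)\succeq\mathbf m$. Tarski's theorem gives a fixed point above $\mathbf m$, which must be the unique MFE flow $(\mu_t^\star)$. So every first coordinate in $E_t$ is at most $\mu_t^\star$.

The reverse inequality follows in the same way, using greatest lower bounds, smallest maximizers, and $Q-\bar Q_t$ in place of $\bar Q_t-Q$. All first coordinates in $E_t$ therefore equal $\mu_t^\star$.

Let $v_t^\star$ be the MFE values. By (3), the supremum of $\|v-v_t^\star\|_\infty$ over all $t$ and all triples in $E_t$ is at most $\gamma$ times itself, so it is zero. Consequently, each $(\mu,\pi,v)\in E_0$ has $v=v_0^\star$, uses only actions that are optimal against $(\mu_t^\star)$, and satisfies $\mu P^\pi=\mu_1^\star$. It is the first triple of an MFE. ∎
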